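# Spiral Frames: Correlated Sampling of Spanning Trees Needs More Than $\sqrt n$ Stretch

Claude

*Autonomous unpublished manuscript*

## Abstract

Shared randomness lets two nearby categorical distributions produce the same sample most of the time. The same is now known for $k$-subsets with prescribed marginals: the expected distance between samples is at most a constant, called the *stretch*, times the distance between marginals. We show that this fails for matroids, by a factor polynomially larger than the square root of the rank. On an explicit $n$-vertex graph of maximum degree 6, every correlated sampler of spanning trees with exact marginals has stretch $\Omega(n^{\theta})$, where $\theta=1-\log 6/\log 56>0.554$. The bound holds for unlimited computation, uses only three half-integral inputs, and tolerates a constant total bias in the marginals. It gives the same gap between fractional and integral strategies in online learning with switching costs. The proof rests on **spiral frames**, which are edge-colored graphs with three acyclic orientations that differ at every vertex and have a very small boundary.

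## 1 Introduction

Many learning algorithms maintain a vector of probabilities but must act on a discrete sample. When the vector moves a little, the sample should usually stay the same. *Correlated sampling* achieves this by reusing one random seed for all inputs. It underlies rounding for metric labeling (Kleinberg and Tardos, 2002), reductions from privacy to replicability (Bun et al., 2023), and drafter-invariant speculative decoding (Daliri et al., 2024). For a categorical distribution, the Gumbel-Max sampler with shared noise has stretch at most 2, whatever the number of categories.

For structured outputs, the input is a vector of marginals and the sample must satisfy a constraint. The best understood constraint is cardinality. For $k$-subsets of $m$ items, Chen et al. (2017) obtained stretch $O(\log m)$ and Naor et al. (2025) obtained $O(\log k)$. The results of Anari et al. (2026) and Cesari and Colomboni (2026) together give a constant. Since $k$-subsets are the bases of a uniform matroid, the next question is whether every matroid admits constant, or at least polylogarithmic, stretch. Spanning trees are the central case, both as combinatorial actions and as latent structures in neural models (Paulus et al., 2020).

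We answer this question negatively, already for spanning trees. We construct three marginal vectors that agree outside a small boundary. Each forces every sampled tree to obey a local rule throughout the interior, and no local configuration obeys all three rules. The stretch is therefore at least the ratio of interior to boundary, up to a constant. A planar lattice makes this ratio about $\sqrt n$, and the main work is to exceed that.

The paper establishes three results.

1. We prove that correlated sampling of spanning trees requires stretch $\Omega(n^{0.554})$. In particular, neither polylogarithmic stretch nor stretch $\widetilde O(\sqrt r)$ is possible for all matroids of rank $r$ (Theorem 1).
2. We show that the bound persists when each pair of inputs gets its own coupling, and when an online learner knows all future losses (Theorems 2 and 3).
3. We reduce these bounds to an extremal problem on edge-colored graphs. We construct graphs with boundary $w$ and more than $w^{2.246}$ vertices, and show that $w^3$ is an upper limit.

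We do not determine the optimal exponent of the stretch.

## 2 Background

**Notation.** For a connected graph $G=(V,E)$, let $\mathcal P(G)\subseteq[0,1]^E$ be the convex hull of the indicator vectors $\mathbf 1_T$ of its spanning trees. For $S\subseteq V$, let $E(S)$ be the set of edges with both ends in $S$. We write $x(E')=\sum_{e\in E'}x_e$, and $\triangle$ for symmetric difference. Colors $j\in\{0,1,2\}$ are taken modulo 3, and $e_0,e_1,e_2$ are the unit vectors of $\mathbb Z^3$. Let
$$\Delta_m=\{z\in\mathbb Z_{\ge0}^3: z_0+z_1+z_2=m\},\qquad |\Delta_m|=\binom{m+2}{2}.$$

### 2.1 Correlated Sampling and Stretch

A *correlated sampler* for $G$ is a family of random spanning trees $T(x)$, $x\in\mathcal P(G)$, defined on one probability space. It has *bias* at most $\beta$ and *stretch* at most $\alpha$ if, for all $x,y\in\mathcal P(G)$,
$$\|\mathbb E\,\mathbf 1_{T(x)}-x\|_1\le\beta,\qquad \mathbb E\,|T(x)\triangle T(y)|\le\alpha\|x-y\|_1 .$$
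It is *exact* if $\beta=0$. Replacing spanning trees by bases gives the definition for any matroid. The spanning trees of an $n$-vertex graph are the bases of a matroid of rank $n-1$.

### 2.2 Why We Use Three Inputs

An exact sampler must return a vertex of the smallest face containing its input. With two inputs, this requirement alone costs nothing.

To see this, let $x,y$ lie in the base polytope of a matroid of rank $r$. Their smallest faces are again matroid base polytopes. The coordinatewise minimum of $x$ and $y$ lies in the independence polytopes of both of these matroids, and its entries sum to $r-\frac12\|x-y\|_1$. The intersection of two independence polytopes has integral vertices (Edmonds, 1970), so there is a common independent set of at least that size. Extending it in each matroid gives vertices of the two faces at distance at most $\|x-y\|_1$.

The intersection of three matroid polytopes need not be integral. The difficulty is to make integrality fail in many places at once, using three faces of one polytope that pass close to each other.

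## 3 Spiral Frames

We first define the combinatorial object, then construct a large instance, and finally turn it into a sampling problem. All proofs are in Appendix A.

### 3.1 Frames

Consider a finite bipartite graph with black and white vertices, whose edges are properly colored with $\{0,1,2\}$. Its *$j$-th orientation* directs the edges of color $j$ from black to white, and all other edges from white to black.

**Definition.** Such a graph is a *frame* if every white vertex has degree 3 and all three orientations are acyclic. Its *size* is its number of vertices. Its *width* $w$ is the number of black vertices minus the number of white vertices. A *$j$-port* is a black vertex with no edge of color $j$.

Each color class is a matching that covers the white vertices. Hence there are exactly $w$ ports of each color. A frame has no parallel edges, since two parallel edges would form a directed cycle in some orientation.

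**A planar example.** Take black vertices $\Delta_{k-1}$ and white vertices $\Delta_{k-2}$, and join each white $q$ to $q+e_j$ with color $j$. In the $j$-th orientation, coordinate $j$ decreases every two steps. This triangular piece of the hexagonal lattice is therefore a frame, of width $k$ and size $k^2$.

**Substitution.** Replacing every vertex of one frame by a copy of another multiplies both the sizes and the widths (Lemma A.2). A single frame whose size exceeds the square of its width therefore improves the exponent.

### 3.2 The Spiral Construction

Fix $k\ge3$. The graph $F_k$ has four families of vertices:

- black vertices $A_p$, for $p\in\Delta_{k-1}$;
- white vertices $B_f$, for $f\in\Delta_{k-3}$;
- white vertices $C_q$, for $q\in\Delta_{k-2}$;
- black vertices $D_f$, for $f\in\Delta_{k-3}$.

Its edges of color $j$ are
$$
\begin{aligned}
&\text{(E1)}\quad \{B_f,\ A_{f+e_j+e_{j-1}}\} &&\text{for all } f,\\
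&\text{(E2)}\quad \{C_q,\ D_{q-e_{j-1}}\} &&\text{if } q_{j-1}\ge1,\\
&\text{(E3)}\quad \{C_q,\ A_{q+e_j}\} &&\text{if } q_{j-1}=0 .
\end{aligned}
$$

**Why there are no directed cycles.** The edges (E1) and (E2) form two triangular sheets, and (E3) joins them along their sides. In the $j$-th orientation, a directed path can cross the first sheet and return through the second. Each such turn lowers coordinate $j$, so the path spirals and never closes.

**What the second sheet gains.** Lemma A.1 shows that $F_k$ is a frame of width $k$ and size $k^2+(k-1)(k-2)$. We use $k=6$, the best choice in Table 1.

*Table 1: Frames of width $k$, and the stretch exponent $1-\log k/\log(\text{size})$ that repeated substitution of $F_k$ gives. The planar frames give exponent $1/2$.*

| Width $k$ | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|
| Planar size | 9 | 16 | 25 | 36 | 49 |
| Spiral size | 11 | 22 | 37 | **56** | 79 |
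| Exponent | 0.5418 | 0.5515 | 0.5543 | **0.5549** | 0.5547 |

### 3.3 From Frames to Spanning Trees

> **Algorithm 1: The hard instance**
>
> **Input:** an integer $n\ge112$.
> **Output:** an $n$-vertex graph $G_n$ and points $x^0,x^1,x^2\in\mathcal P(G_n)$.
>
> **Stage 1 (Frame).**
> 1. Let $t$ be the largest integer with $2\cdot56^t\le n$.
> 2. By repeated substitution of $F_6$, build a frame of size $56^t$ and width $w=6^t$. It has $N=(56^t-6^t)/2$ white vertices.
>
> **Stage 2 (Graph).**
>
> 3. Keep the black vertices. Replace each white vertex by two *twins*, each joined to the same three black neighbors with the same colors.
> 4. Add a path $g_1,\dots,g_h$, where $h=n-3N-w$.
> 5. Join each black vertex that is a port of some color to its own vertex of this path. Call these edges *links*.
>
> **Stage 3 (Marginals).**
>
> 6. Let $x^j$ equal $1/2$ on edges at twins, $1$ on path edges, $1$ on the links of $j$-ports, and $0$ on all other links.

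Step 5 is possible because $3N+4w=\frac32 56^t+\frac52 6^t\le n$, so $h\ge3w$. The graph $G_n$ is simple and has maximum degree at most 6.

**Why the samples must differ.** Under input $x^j$, the $j$-th orientation produces a chain of tight constraints. These force the tree to contain, at every twin, exactly one of the two edges whose color is not $j$. No subset of three edges meets all three pairs exactly once. So the three trees disagree at every twin.

### 3.4 Counting the Disagreements

There are $2N$ twins, and each contributes at least 2 to the sum of the pairwise distances between the trees. Any two of the inputs differ on at most $2w$ links. The resulting ratio is
$$
L_n:=\frac{4N}{6w}=\frac{(56/6)^t-1}{3}\ \ge\ \frac{(n/112)^{\theta}-1}{3},\qquad \theta=1-\frac{\log6}{\log56}.
$$
The inequality uses $(56/6)^t=(56^t)^\theta$ and $56^t>n/112$.

## 4 Lower Bounds

Throughout this section, $n\ge112$, and $G_n$, $x^j$ and $L_n=\Omega(n^\theta)$ are as in Section 3.

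### 4.1 Stretch

**Theorem 1 (Stretch of spanning-tree samplers).** *Every correlated sampler for $G_n$ with bias at most $\beta<1/3$ has stretch at least $(1-3\beta)L_n$. This holds even if its guarantees are required only on the inputs $x^0,x^1,x^2$.*

Some samplers are defined only on the relative interior of $\mathcal P(G_n)$. One example adds Gumbel noise to calibrated edge logits and returns a maximum spanning tree. The bound $L_n$ holds for every exact sampler of this kind as well.

### 4.2 Pairwise Couplings

A correlated sampler must couple all inputs simultaneously. The lower bound survives without this requirement. For distributions $\mu,\nu$ on spanning trees, let $W_1(\mu,\nu)$ be the minimum of $\mathbb E|T\triangle T'|$ over couplings of $T\sim\mu$ and $T'\sim\nu$.

**Theorem 2 (No Lipschitz choice of distributions).** *Let $\mu_0,\mu_1,\mu_2$ be any distributions on spanning trees of $G_n$ with marginals $x^0,x^1,x^2$. Then for some $i\ne j$,*
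$$W_1(\mu_i,\mu_j)\ \ge\ N\ \ge\ \tfrac34L_n\|x^i-x^j\|_1 .$$

### 4.3 Online Learning with Switching Costs

A common design runs a convex learner over the polytope and rounds its iterates. For loss vectors $\ell_1,\dots,\ell_M$ and decisions $y_1,\dots,y_M\in\mathcal P(G_n)$, define
$$
\mathrm{cost}(y)=\underbrace{\sum_{\tau=1}^M\Big(\langle\ell_\tau,y_\tau\rangle-\min_{z\in\mathcal P(G_n)}\langle\ell_\tau,z\rangle\Big)}_{\text{dynamic regret}}+\underbrace{\sum_{\tau=2}^M\|y_\tau-y_{\tau-1}\|_1}_{\text{switching cost}} .
$$
An exact sampler of stretch $\alpha\ge1$ converts a fractional strategy into an integral one, and multiplies the expected cost by at most $\alpha$. For experts and for $k$-subsets, rounding therefore loses only a constant. For spanning trees, every rounding method loses a polynomial factor, even one with memory and full knowledge of the future.

**Theorem 3 (Fractional versus integral learners).** *For every $m\ge1$ there is a sequence of $3m$ loss vectors in $\{1,\dots,n\}^E$ on which some fractional strategy has cost at most $6wm$, while every sequence of spanning trees has cost at least $Nm$. The ratio of these bounds is $L_n/4$.*

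### 4.4 Limits of the Construction

Any family of frames of width $w$ and size $w^p$ gives stretch exponent $1-1/p$ by the same argument. Every frame has size at most $w^3$ (Lemma A.6). The best exponent obtainable from frames thus lies between $0.554$ and $2/3$. This limits the method and is not an upper bound on the stretch.

## 5 Related Work

**Correlated Sampling of Categorical Distributions.** Shared-randomness samplers go back to Broder (1997), Kleinberg and Tardos (2002) and Holenstein (2009). At total variation distance $\delta$ they disagree with probability at most $2\delta/(1+\delta)$, and Bavarian et al. (2020) prove a matching worst-case lower bound. Daliri et al. (2024) analyze the Gumbel-Max coupling. In that setting the loss comes entirely from coupling many inputs at once. Theorem 2 shows that for spanning trees a polynomial loss already arises in choosing the distributions.

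**Cardinality Constraints.** Chen et al. (2017) study correlated rounding of uniform matroids for multi-label classification. Naor et al. (2025) remove the dependence on the ambient dimension and ask for constant stretch. Anari et al. (2026) obtain it under a conjectured covariance inequality, which Cesari and Colomboni (2026) prove. Theorem 1 shows that none of these guarantees extends to graphic matroids.

**Rounding and Switching in Matroids.** Swap rounding (Chekuri et al., 2010) preserves the marginals of a single input in any matroid. Kalai and Vempala (2005) obtain low static regret with few switches by perturbing cumulative losses, without prescribing marginals. The closest work on changing inputs is that of Gupta et al. (2014). They give logarithmic approximations, and logarithmic hardness, for maintaining a base under holding and acquisition costs. Their approximation may inflate the entire holding cost. Theorem 3 charges only the excess over the best tree in each round, and the gap becomes polynomial.

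**Combinatorial Ingredients.** The parity conflict at a twin is the familiar odd-cycle obstruction to integrality for three partition constraints. Acyclicity of the $j$-th orientation says that color class $j$ has no alternating cycle, the condition underlying forcing sets of matchings (Harary et al., 1991). Recursive substitution is a standard way to amplify a constant gain. Lemma A.6 adapts the argument of Beame and Huynh-Ngoc (2008) on common subsequences of three permutations.

## 6 Conclusion

Constant-stretch correlated sampling does not extend from $k$-subsets to matroids. For spanning trees of bounded-degree graphs, three inputs already force stretch $\Omega(n^{0.554})$, and the same gap separates fractional from integral online learning. The exponent exceeds $1/2$ because a frame of width 6 can hold 56 vertices, against 36 for the planar lattice. The optimal stretch exponent and the maximum size of a frame of given width remain open.

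# Appendix

## A Theoretical Analysis of Spiral Frames

The argument has two independent parts. Sections A.1 and A.2 construct large frames. Sections A.3 and A.4 turn them into lower bounds. Section A.5 proves the limit stated in Section 4.4.

### A.1 Acyclicity of the Spiral

**Lemma A.1 (Spiral frames).** *For $k\ge3$, the graph $F_k$ is a frame of width $k$ and size $k^2+(k-1)(k-2)$.*

*Proof.* Fix a color $j$. By definition, each $B_f$ and each $C_q$ has exactly one edge of color $j$. The only such edge at $D_f$ goes to $C_{f+e_{j-1}}$. At $A_p$ there are three cases.

- If $p_j=0$, there is no edge of color $j$.
- If $p_j\ge1$ and $p_{j-1}\ge1$, the only one goes to $B_{p-e_j-e_{j-1}}$.
- If $p_j\ge1$ and $p_{j-1}=0$, the only one goes to $C_{p-e_j}$.

So the coloring is proper, and the white vertices have degree 3. The width is $|\Delta_{k-1}|-|\Delta_{k-2}|=k$. The size is $|\Delta_{k-1}|+|\Delta_{k-2}|+2|\Delta_{k-3}|=k^2+(k-1)(k-2)$.

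For the $j$-th orientation, write each index $z$ as $(a,b,c)=(z_j,z_{j+1},z_{j+2})$. Define a potential with values in $\mathbb Z^3$:
$$
\begin{aligned}
\Phi(A_{a,b,c})&=(-a,\ 1,\ 2b), & \Phi(B_{a,b,c})&=(-a-1,\ 1,\ 2b+1),\\
\Phi(C_{a,b,c})&=(-a,\ 0,\ 2c), & \Phi(D_{a,b,c})&=(-a,\ 0,\ 2c+1).
\end{aligned}
$$
Three edge rules and three colors give nine kinds of arcs. A dot marks an entry that does not affect the comparison.

| Rule | Color | Arc | $\Phi$ at tail | $\Phi$ at head |
|---|---|---|---|---|
| E1 | $j$ | $A_{a,b,c}\to B_{a-1,b,c-1}$ | $(-a,1,2b)$ | $(-a,1,2b+1)$ |
| E1 | $j+1$ | $B_{a,b,c}\to A_{a+1,b+1,c}$ | $(-a-1,1,2b+1)$ | $(-a-1,1,2b+2)$ |
| E1 | $j+2$ | $B_{a,b,c}\to A_{a,b+1,c+1}$ | $(-a-1,\cdot,\cdot)$ | $(-a,\cdot,\cdot)$ |
| E2 | $j$ | $D_{a,b,c}\to C_{a,b,c+1}$ | $(-a,0,2c+1)$ | $(-a,0,2c+2)$ |
| E2 | $j+1$ | $C_{a,b,c}\to D_{a-1,b,c}$ | $(-a,\cdot,\cdot)$ | $(-a+1,\cdot,\cdot)$ |
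| E2 | $j+2$ | $C_{a,b,c}\to D_{a,b-1,c}$ | $(-a,0,2c)$ | $(-a,0,2c+1)$ |
| E3 | $j$ | $A_{a,b,0}\to C_{a-1,b,0}$ | $(-a,\cdot,\cdot)$ | $(-a+1,\cdot,\cdot)$ |
| E3 | $j+1$ | $C_{0,b,c}\to A_{0,b+1,c}$ | $(0,0,\cdot)$ | $(0,1,\cdot)$ |
| E3 | $j+2$ | $C_{a,0,c}\to A_{a,0,c+1}$ | $(-a,0,\cdot)$ | $(-a,1,\cdot)$ |

In every row, $\Phi$ strictly increases in lexicographic order. Hence the orientation is acyclic. ∎

### A.2 Hierarchical Substitution

**Lemma A.2 (Products of frames).** *Given frames $F$ and $F'$ of sizes $s,s'$ and widths $w,w'$, there is a frame of size $ss'$ and width $ww'$.*

*Proof.* Replace each black vertex of $F$ by a copy of $F'$. Replace each white vertex by a *mirrored* copy, in which black and white are exchanged and edge colors are kept. For each color $j$, an ordinary copy has $w'$ black vertices missing that color, and a mirrored copy has $w'$ white vertices missing it. For each edge $uv$ of color $j$ in $F$, join these two sets, in the copies for $u$ and $v$, by any perfect matching of color $j$.

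The result is bipartite, and it is properly colored because $F$ and $F'$ are. White vertices in ordinary copies already have degree 3. White vertices in mirrored copies receive all their missing colors, because white vertices of $F$ have degree 3.

The size is $ss'$. An ordinary copy contributes $w'$ to the width and a mirrored copy contributes $-w'$, so the width is $ww'$.

Consider the $j$-th orientation. Inside a copy it is the $j$-th orientation of $F'$ or its reverse, so it is acyclic there. Every arc between two copies has the direction of the corresponding arc of $F$. A directed cycle meeting more than one copy would therefore project to a closed directed walk in $F$, which is impossible. ∎

### A.3 Tight Constraints and the Parity Conflict

Extend the $j$-th orientation of the frame to $G_n$ as follows. Edges at twins inherit their direction. Links point from black vertices to the path. Path edges point from $g_{s+1}$ to $g_s$.

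**Lemma A.3 (The three inputs).** *This orientation of $G_n$ is acyclic. The vertex $g_1$ has no outgoing arc, and at every other vertex the outgoing arcs have total $x^j$-weight 1. Moreover, $x^j\in\mathcal P(G_n)$ and $\|x^i-x^j\|_1\le2w$ for all $i,j$.*

*Proof.* No arc leaves the path, and the path is acyclic. A directed cycle among black vertices and twins would project to a closed directed walk in the frame. So there is no directed cycle.

A twin has two outgoing arcs of weight $1/2$, namely its edges of colors other than $j$. A black vertex that is not a $j$-port has two outgoing arcs of weight $1/2$, to the twins of its neighbor of color $j$, and possibly a link of weight 0. The only outgoing arc of a $j$-port is its link, of weight 1. Each $g_s$ with $s\ge2$ has one outgoing arc, of weight 1.

Let every vertex other than $g_1$ choose one outgoing arc, with probabilities given by $x^j$. From any vertex, the chosen arcs lead to $g_1$. The $n-1$ chosen edges thus form a spanning tree, and its marginals are $x^j$. Finally, $x^i$ and $x^j$ differ only on links of $i$-ports or $j$-ports, and there are at most $2w$ of these. ∎

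For each $j$, number the vertices $v^j_1,\dots,v^j_n$ so that every arc of the $j$-th orientation goes from a larger index to a smaller one. Necessarily $v^j_1=g_1$. Put $S^j_s=\{v^j_1,\dots,v^j_s\}$. For a spanning tree $T$, define
$$
\delta^j_s(T)=s-1-|T\cap E(S^j_s)| .
$$
This is a nonnegative integer, because a forest on $s$ vertices has at most $s-1$ edges. The set $E(S^j_s)$ consists exactly of the arcs with tail in $S^j_s$. Lemma A.3 therefore gives $x^j(E(S^j_s))=s-1$, and so
$$
\delta^j_s(T)=(x^j-\mathbf 1_T)\big(E(S^j_s)\big).\tag{1}
$$

Let $\ell^j_e\in\{1,\dots,n\}$ be the index of the tail of $e$, and put $R_j(T)=\langle\ell^j,\mathbf 1_T-x^j\rangle$. Call a twin *$j$-bad* for $T$ if $T$ does not contain exactly one of its two edges of colors other than $j$. Let $b_j(T)$ be the number of $j$-bad twins.

**Lemma A.4 (Few bad twins).**

1. *Every spanning tree $T$ satisfies $R_j(T)\ge0$ and $b_j(T)\le2R_j(T)$.*
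2. *If a random spanning tree satisfies $\|\mathbb E\mathbf 1_T-x^j\|_1\le\beta$, then $\mathbb E\,b_j(T)\le2N\beta$.*

*Proof.* We omit the superscript $j$. For $s\ge2$, the number of outgoing arcs of $v_s$ that lie in $T$ is
$$|T\cap E(S_s)|-|T\cap E(S_{s-1})|=1-\delta_s+\delta_{s-1}.$$
Consequently,
$$
v_s\text{ is a }j\text{-bad twin}\quad\Longrightarrow\quad\delta_{s-1}+\delta_s\ge1.\tag{2}
$$

For part 1, note that $\ell_e=n+1-\sum_{s=1}^n\mathbf 1[e\in E(S_s)]$. The entries of $x$ and of $\mathbf 1_T$ both sum to $n-1$, so (1) gives
$$R_j(T)=\sum_{s=1}^n\delta_s\ge0.$$
Summing (2) over the bad twins yields $b_j(T)\le2R_j(T)$.

For part 2, the entries of $x-\mathbb E\mathbf 1_T$ sum to zero. Their sum over any edge set is therefore at most $\beta/2$, and (1) gives $\mathbb E\delta_s\le\beta/2$. By (2) and Markov's inequality, each of the $2N$ twins is $j$-bad with probability at most $\beta$. ∎

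**Lemma A.5 (Parity conflict).** *Any three spanning trees $T_0,T_1,T_2$ of $G_n$ satisfy*
$$
\sum_{i<j}|T_i\triangle T_j|\ \ge\ 4N-2\sum_jb_j(T_j)\tag{3}
$$
*and*
$$
|T_0\triangle T_1|+|T_1\triangle T_2|+2\sum_jR_j(T_j)\ \ge\ 2N.\tag{4}
$$

*Proof.* At least $2N-\sum_jb_j(T_j)$ twins are not $j$-bad for $T_j$ for any $j$. Take such a twin, and suppose that the three trees agree on its three edges. Let $y_i\in\{0,1\}$ indicate whether they contain its edge of color $i$. Then
$$y_1+y_2=y_0+y_2=y_0+y_1=1.$$
Adding these equations gives $2(y_0+y_1+y_2)=3$, a contradiction.

So some edge at this twin lies in exactly one or exactly two of the trees. It contributes 2 to the left side of (3). Distinct twins have disjoint sets of incident edges, which proves (3).

By the triangle inequality, the left side of (3) is at most $2|T_0\triangle T_1|+2|T_1\triangle T_2|$. Combining this with Lemma A.4(1) gives (4). ∎

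### A.4 Proofs of the Lower Bounds

*Proof of Theorem 1.* Suppose that the sampler has stretch at most $\alpha$, and put $T_j=T(x^j)$. By Lemma A.3, inequality (3) and Lemma A.4(2),
$$
6w\alpha\ \ge\ \sum_{i<j}\mathbb E|T_i\triangle T_j|\ \ge\ 4N-12N\beta .
$$
Hence $\alpha\ge(1-3\beta)L_n$.

For an exact sampler defined only on the relative interior, choose interior points $\tilde x^j$ with $\|\tilde x^j-x^j\|_1\le\eta$, and put $T_j=T(\tilde x^j)$. The same steps give $(6w+6\eta)\alpha\ge4N(1-3\eta)$. Let $\eta\to0$. ∎

*Proof of Theorem 2.* Draw $T_1\sim\mu_1$. Given $T_1$, draw $T_0$ and $T_2$ according to optimal couplings of $(\mu_0,\mu_1)$ and $(\mu_1,\mu_2)$. The marginals are exact, so $\mathbb E R_j(T_j)=0$ for each $j$. Taking expectations in (4) gives
$$W_1(\mu_0,\mu_1)+W_1(\mu_1,\mu_2)\ge2N.$$
One of the two terms is at least $N$. Finally, $N=\frac34L_n\cdot2w\ge\frac34L_n\|x^i-x^j\|_1$ by Lemma A.3. ∎

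*Proof of Theorem 3.* Repeat the losses $\ell^0,\ell^1,\ell^2$ a total of $m$ times. By Lemma A.4(1), $x^j$ minimizes $\langle\ell^j,\cdot\rangle$ over $\mathcal P(G_n)$. Thus $R_j(T)$ is the regret of playing $T$ against $\ell^j$.

The fractional strategy that plays $x^j$ against $\ell^j$ has zero dynamic regret. It moves at most $2w$ per round, so its cost is at most $6wm$.

Now take any sequence of trees, and let $T_0,T_1,T_2$ be those played in one repetition. By (4), the cost incurred within these three rounds is
$$
|T_0\triangle T_1|+|T_1\triangle T_2|+\sum_jR_j(T_j)\ \ge\ N .
$$
Summing over the repetitions gives cost at least $Nm$. This holds for every sequence, so it also covers randomized and offline strategies. ∎

### A.5 An Upper Bound on the Size of a Frame

**Lemma A.6 (Cubic limit).** *A frame of width $w$ has at most $w^3$ vertices.*

*Proof.* For colors $i\ne j$, consider the spanning subgraph formed by the edges of these two colors. It has maximum degree 2. It has no cycle, since a cycle would be directed in the $i$-th orientation. Every white vertex has degree 2 in it, so each component is a path with black ends, possibly a single vertex. Each component has one more black vertex than white. Hence there are exactly $w$ components.

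Label each vertex by its three components, one for each pair of colors. There are $w^3$ possible labels.

Fix a topological order for each orientation. A path with colors $i$ and $j$ is directed one way in the $i$-th orientation and the opposite way in the $j$-th. If two distinct vertices had the same label, every two of the three orders would rank them oppositely. Two vertices can be ranked in only two ways, so this is impossible. The labels are therefore distinct. ∎
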